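\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\title{Three bounds for constant weight codes from the Witt designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Write $A(n,d,w)$ for the largest number of binary words of length $n$ and weight $w$ with pairwise distances at least $d$. We prove that $A(23,8,6)=77$, and that every optimal code arises from the Steiner system $S(3,6,22)$ by replacing one point by a fixed new point in at most $16$ blocks. It follows that $A(24,8,7)\leq 264$. Combining the description of the optimal codes with a packing argument for the Golay code, we obtain $A(25,8,8)\leq 812$. This improves the bound $850$ that Polak found by semidefinite programming. The proofs do not use a computer.

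\medskip
\noindent\textbf{Keywords:} constant weight code, upper bounds, Witt design, hyperoval, Golay code.

\noindent\textbf{MSC 2020:} 94B65, 05B40, 51E10.

\section{Introduction}

We identify a binary word of length $n$ with its support, a subset of an $n$-set of \emph{points}. An \emph{$(n,d,w)$-code} is a collection of $w$-subsets, called \emph{blocks}, any two of which have Hamming distance at least $d$. The largest size of such a code is denoted by $A(n,d,w)$. In this paper $d=8$, so the condition is that two blocks share at most $w-4$ points. The \emph{degree} of a point is the number of blocks containing it. We abbreviate $X\cup\{a\}$ and $X\setminus\{a\}$ to $X+a$ and $X-a$.

The \emph{derived code} of an $(n,d,w)$-code $C$ at a point $x$ is the $(n-1,d,w-1)$-code $C_x:=\{B-x \mid x\in B\in C\}$. Averaging over $x$ gives Johnson's inequality~\cite{johnson}
\begin{align}\label{johnson}
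A(n,d,w)\leq \left\lfloor \frac nw\, A(n-1,d,w-1)\right\rfloor .
\end{align}

The words of weight $8$ in the extended Golay code form the Steiner system $S(5,8,24)$. Repeated derivation gives $S(4,7,23)$, $S(3,6,22)$ and the projective plane $S(2,5,21)$. These are optimal constant weight codes, of sizes $759$, $253$, $77$ and $21$. We ask how much can be gained from one additional point. For the plane nothing is gained, as $A(22,8,5)=21$ (see~\cite{bsss}). Our main result settles the next case and improves the upper bounds in the other two.

\begin{theorem}\label{main}
We have $A(23,8,6)=77$, $A(24,8,7)\leq 264$ and $A(25,8,8)\leq 812$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|r|r|r||r|r|r|}
\hline
$n$&$d$&$w$& lower bound & \textbf{new upper bound} & previous upper bound\\\hline
23&8&6&77&\textbf{77}&80\\
24&8&7&253&\textbf{264}&274\\
25&8&8&759&\textbf{812}&850\\\hline
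\end{tabular}
\caption{The bounds of Theorem~\ref{main}. The last column is explained in Section~\ref{comparison}.}\label{overview}
\end{table}

\subsection{Modifications of Steiner systems}

Consider a Steiner system on a set $\Omega$, a further point $\infty$, and a code $C$ of distance at least $8$ on $\Omega+\infty$ with the same block size. A block $H$ of the Steiner system is called
\begin{itemize}
\item \emph{intact} if $H\in C$;
\item \emph{marked}, with \emph{mark} $a\in H$, if $H-a+\infty\in C$;
\item \emph{lost} otherwise.
\end{itemize}
By the distance condition these cases exclude each other, and the mark is unique. We call $C$ a \emph{modification} of the Steiner system if no block is lost and $C$ consists only of the sets $H$ and $H-a+\infty$ just described.

Suppose that all marked blocks of a modification contain a point $p$. Then interchanging $p$ and $\infty$ in $C$ gives another modification. The intact blocks through $p$ become marked at $p$ and conversely, and nothing else changes.

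\begin{theorem}\label{structure}
Every $(23,8,6)$-code of size at least $77$ is, for a suitable choice of the point $\infty$, a modification of a Steiner system $S(3,6,22)$ with at most $16$ marked blocks.
\end{theorem}

Section~\ref{sec22} treats $(22,8,5)$-codes, and Section~\ref{sec23} deduces Theorem~\ref{structure}. Applying~\eqref{johnson} twice would then give $A(25,8,8)\leq 825$. To reach $812$, we show in Section~\ref{sec25} that a $(25,8,8)$-code cannot be much larger than $759$ if a single derived code is close to a Golay code.

\subsection{Comparison with earlier bounds}\label{comparison}

Bounds on $A(n,d,w)$ are collected in~\cite{avz,bsss} and in Brouwer's online table~\cite{table}. Starting from $A(22,8,5)=21$, inequality~\eqref{johnson} yields $80$, $274$ and $856$ for the three cases of Table~\ref{overview}. Polak~\cite{polak} strengthened Schrijver's semidefinite bound~\cite{schrijver} by using quadruples of words. He proved $A(22,8,10)=616$ and $A(22,8,11)=672$ and improved many other bounds, among them $856$ to $850$. We know of no better earlier bounds for our three cases. The existence of a $(23,8,6)$-code of size $78$ is listed as open in~\cite{rosin}. Another entry of Polak's table, the bound on $A(19,6,8)$, was recently improved by Chang~\cite{chang}. Of the entries in Polak's tables, the present paper improves only the one for $A(25,8,8)$.

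The construction of the Witt designs from hyperovals is classical~\cite{luneburg}. Brouwer and Polak~\cite{bp} showed that the optimal $(22,8,10)$-, $(22,8,11)$- and $(23,8,11)$-codes are unique and come from the Golay code. Determining the derived codes first and then extending them is the usual strategy in computer classifications such as~\cite{ostergard}. Proposition~\ref{plane} is a small classification of this kind; we prove it by hand, but claim no novelty for it. Proposition~\ref{packing} adapts the standard counting argument for nearly perfect codes (cf.~\cite{gs,johnson}).

\section{Preliminaries on the Witt designs}

The facts stated without proof in this section are standard; see~\cite{cvl}, \cite[Chapters 10 and 11]{splag} and~\cite{luneburg}.

\subsection{Hyperovals and hexads}

There is a unique projective plane of order $4$. An \emph{$s$-arc} in it is a set of $s$ points, no three collinear. A \emph{secant} of an arc is a line containing two of its points. A \emph{hyperoval} is a $6$-arc. It meets every line in $0$ or $2$ points, so it has $15$ secants, three through each point outside it. Every $5$-arc lies in a unique hyperoval. A $5$-arc has ten secants: four through each of its points, none through the sixth point of its hyperoval, and two through each other point.

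The hyperovals fall into three \emph{classes} of size $56$. Two hyperovals are in the same class if and only if they meet in an even number of points. Hyperovals in different classes therefore meet in $1$ or $3$ points. Each point lies in $16$ members of a class, and each pair of points lies in $4$.

Adding a new point to all lines and adjoining one class gives a Steiner system $S(3,6,22)$. Its $77$ blocks are called \emph{hexads}, and two of them meet in $0$ or $2$ points. Conversely, let $z$ be a point of an $S(3,6,22)$. The hexads through $z$, with $z$ deleted, are the lines of a plane $\Pi_z$, and the other hexads form a class of hyperovals of $\Pi_z$. We identify a hexad through $z$ with the corresponding line.

\begin{lemma}\label{two}
Let $H,H'$ be distinct hyperovals, and put $i:=|H\cap H'|$.
\begin{enumerate}[(a)]
\item Exactly $9+i$ lines are secants of both $H$ and $H'$, and exactly $i$ lines miss both.
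\item Let $\K$ be a class containing neither $H$ nor $H'$. Exactly $20$ members of $\K$ meet $H$ in three points, and exactly $2+3i$ of these also meet $H'$ in three points.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing over the lines, $\sum_\ell|\ell\cap H||\ell\cap H'|=(36-i)+5i$. So there are $9+i$ common secants, and $21-30+(9+i)=i$ lines miss both.

For $K\in\K$, the number $(|K\cap H|-1)/2$ is $1$ if $|K\cap H|=3$ and is $0$ otherwise. Moreover, $\sum_K|K\cap H|=96$ and $\sum_K|K\cap H||K\cap H'|=4(36-i)+16i$. Hence the numbers in (b) are $(96-56)/2$ and $(144+12i-192+56)/4$.
\end{proof}

\subsection{Compatible marks}

Consider a family of distinct lines, each with one of its points as a mark. We call the family \emph{compatible} if the intersection point of any two members is the mark of at least one of the two. The marked lines of a modification of the plane are compatible, since their blocks already share $\infty$.

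\begin{lemma}\label{compatible}
A compatible family has one of the following forms.
\begin{enumerate}[(a)]
\item A \emph{pencil}: all lines pass through a point $p$, and all but at most one are marked at $p$.
\item A \emph{triangle}: there are noncollinear points $u_1,u_2,u_3$ such that the family consists of the three lines $\ell_i=u_iu_{i+1}$, with $\ell_i$ marked at $u_i$ (indices modulo $3$).
\end{enumerate}
In particular, it contains at most four secants of a $5$-arc and at most three secants of a $4$-arc.
\end{lemma}
\begin{proof}
A concurrent family is a pencil. Three nonconcurrent members have three intersection points, which must be their three marks, so they form a triangle. Suppose there is a fourth line $\ell$. It contains at most one vertex, so it misses $u_{i-1}$ and $u_i$ for some $i$. Then $\ell_{i-1},\ell_i,\ell$ are not concurrent, but the mark $u_{i-1}$ is not one of their intersection points. This is a contradiction.
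\end{proof}

Now consider an $S(3,6,22)$ on $\Omega$ and any $(23,8,6)$-code on $\Omega+\infty$. Since two blocks share at most two points,
\begin{align}\label{rule}
\text{if two marked hexads meet, then their intersection contains the mark of at least one of them.}
\end{align}
For $z\in\Omega$, let $\M_z$ be the set of marked hexads through $z$ whose mark is not $z$. By~\eqref{rule}, $\M_z$ is a compatible family of lines of $\Pi_z$.

\subsection{The Golay code}

By a \emph{Golay code} we mean an extended binary Golay code, viewed as a collection of subsets of a $24$-set. It is self-dual and has weights $0,8,12,16,24$. Its $759$ words of weight $8$ are the \emph{octads}. Every coset has minimum weight at most $4$. A coset of minimum weight $4$ contains six words of weight $4$, and these partition the $24$ points.

For any $S(3,6,22)$ on $\Omega$ and two further points $\alpha,\beta$, there is a Golay code $\G$ on $\Omega+\alpha+\beta$ in which $H+\alpha+\beta$ is an octad for each hexad $H$.

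\begin{lemma}\label{parity}
Let $\G$ be as above and let $X\subseteq\Omega$.
\begin{enumerate}[(a)]
\item If $|X|=6$ and $X$ meets every hexad in at most three points, then $X+\alpha$ or $X+\beta$ is contained in an octad.
\item If $|X|=7$ and $X$ meets every hexad in at most four points, then $X+\alpha$ or $X+\beta$ is an octad, or at least four hexads meet $X$ in four points.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\leq i\leq 4$, the number $i-2\binom i2+4\binom i3-8\binom i4$ is $1$ if $i$ is odd and $0$ if $i$ is even. Suppose that an $s$-subset of $\Omega$ meets $j$ hexads in four points and none in more. Then the number of hexads that it meets in an odd number of points is
\begin{align}\label{odd}
21s-10\binom s2+4\binom s3-8j.
\end{align}

For a set $E\subseteq\Omega+\alpha+\beta$ of even size, let $\nu(E)$ count the hexads $H$ with $|E\cap(H+\alpha+\beta)|$ odd. This depends only on the coset of $E$ modulo $\G$. Choose $Z$ in this coset with $|Z|\in\{0,2,4\}$. If $|Z\cap\Omega|$ is even, then $\nu(E)$ is the value of~\eqref{odd} for $Z\cap\Omega$. If it is odd, then $\nu(E)$ is $77$ minus that value. This gives
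\[
\begin{array}{c|ccccc}
|Z\cap\Omega|&0&1&2&3&4\\\hline
\nu(E)&0&56&32&40&32\text{ or }40
\end{array}
\]

In (a), formula~\eqref{odd} gives $\nu(X)=56$. So $Z=\{z,\gamma\}$ with $z\in\Omega$ and $\gamma\in\{\alpha,\beta\}$. The symmetric difference of $X$ and $Z$ is a code word of weight $6$ or $8$, hence it is the octad $X+z+\gamma$.

In (b), formula~\eqref{odd} has the value $77-8j$, so $\nu(X+\alpha)=8j$. If $j<4$, the table shows that $Z=\emptyset$ or $Z=\{\alpha,\beta\}$. So $X+\alpha$ or $X+\beta$ belongs to $\G$.
\end{proof}

\section{The case $n=22$}\label{sec22}

\begin{proposition}\label{plane}
Every $(22,8,5)$-code of size $21$ is, for a suitable choice of $\infty$, a modification of the projective plane of order $4$.
\end{proposition}
\begin{proof}
Every point $p$ has degree $5-e(p)$ with $e(p)\geq 0$, and $\sum_pe(p)=110-105=5$. Call $p$ \emph{full} if $e(p)=0$. There are at least $17$ full points. For each full point $p$ there is exactly one point $p'$ that is not joined to $p$ by a block.

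\medskip\noindent
\emph{Case 1: there are distinct full points $p,q$ with $p'=q'=:z$.}
Let $L=\{p,q,c_1,c_2,c_3\}$ be the block joining $p$ and $q$. The $16$ points outside $L+z$ will be called \emph{cells}. The other blocks through $p$ and through $q$ arrange the cells as the rows and columns of a $4\times4$ array.

Each of the remaining twelve blocks meets $L$, each row and each column at most once. So it is either \emph{long}, consisting of four cells and one of $z,c_1,c_2,c_3$, or \emph{short}, consisting of three cells, $z$ and some $c_i$. There is at most one short block for each $i$. Hence there are at least nine long blocks. Their cells define distinct permutations in $S_4$, no two of which differ by a transposition.

These permutations have equal parity. Indeed, one permutation excludes six of the twelve of opposite parity. Two of equal parity exclude at least nine, as a nonidentity element is a product of two transpositions in at most three ways. So if both parities occurred, there would be at most $\max\{1+6,3+3\}<9$ long blocks. After interchanging two columns if necessary, all the permutations are even.

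As the alternating group on four letters is sharply $2$-transitive, the rows, the columns and the twelve even permutations are the lines of an affine plane. Call the last twelve lines \emph{slanted}. They have three directions.

Suppose that the cells of a short block form a triangle. Its three sides are slanted lines that carry no long block. So the other nine slanted lines all carry long blocks, and there is a second short block. Its three cells differ from the vertices of the triangle, and any two of them are joined by a side. So all three lie on one side. This is impossible, as a side has only two cells that are not vertices.

Thus each of the twelve blocks has its cells on a slanted line. Different blocks use different lines, so there are four blocks of each direction. We need the following observation.
\begin{itemize}
\item[$(*)$] Let $B$ be one of the twelve blocks and let $\delta$ be one of the two other slanted directions. Then some block of direction $\delta$ shares none of $z,c_1,c_2,c_3$ with $B$.
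\end{itemize}
Otherwise, for each cell of $B$, the block on the $\delta$-line through that cell omits the cell and is short. Whether $B$ is long or short, this gives four short blocks, a contradiction.

First suppose that each direction $\delta$ has a block avoiding $z$. This block is long and contains a point $c(\delta)\in\{c_1,c_2,c_3\}$. Long blocks of different directions share a cell. Hence the three points $c(\delta)$ are distinct, and every block of direction $\delta$ contains $c(\delta)$ or $z$. By $(*)$, a short block containing $c(\delta)$ has direction $\delta$. Complete the affine plane with the points $p,q,c_1,c_2,c_3$. The code is a modification of this projective plane, with $\infty=z$.

Next suppose that all blocks of some direction $\delta_1$ contain $z$. By $(*)$, the blocks of the other two directions $\delta_2,\delta_3$ avoid $z$. So they are long, and these two directions use disjoint subsets of $\{c_1,c_2,c_3\}$. We may assume that all $\delta_3$-blocks contain $c_3$ and that each $\delta_2$-block contains $c_1$ or $c_2$. By $(*)$, no short block contains $c_3$. A short block containing $c_1$ forces three $\delta_2$-blocks to contain $c_2$, and vice versa. So we may assume that no short block contains $c_2$. Complete the affine plane with the points $p,q,z,c_2,c_3$. The code is a modification of this plane with $\infty=c_1$, where $L$ comes from the new line, marked at $z$.

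\medskip\noindent
\emph{Case 2: the map $p\mapsto p'$ is injective on the full points.}
We derive a contradiction. Call $p$ \emph{paired}, and $\{p,p'\}$ a \emph{couple}, if $p$ and $p'$ are both full. There are at least $17-5$ paired points, so the number $m$ of couples is at least $6$.

Call two blocks \emph{parallel} if they are disjoint. A block $L$ meets $\sum_{p\in L}(4-e(p))$ of the other $20$ blocks, so it has $\sum_{p\in L}e(p)$ parallels. The number of parallel pairs is therefore $\frac12\sum_pe(p)(5-e(p))\leq10$.

If $p$ is full, a block avoiding $p$ is parallel to exactly one block through $p$ when it contains $p'$, and to none otherwise. Applying this to both points of a couple, we see that a block $L$ through a paired point $p$ has a unique parallel $L^*$, and that $p'\in L^*$. So each couple lies on five parallel pairs. Two couples $\{p,p'\}$ and $\{q,q'\}$ lie on exactly two common parallel pairs, given by the blocks $pq$ and $pq'$. If $n_j$ couples lie on the $j$-th parallel pair, then
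\[
25m^2=\Big(\sum_jn_j\Big)^2\leq10\sum_jn_j^2=10\big(5m+2m(m-1)\big).
\]
Hence $m=6$, equality holds, and every $n_j$ equals $3$. So every block with a paired point has exactly three.

Fix a couple $\{p,p'\}$, and let $R_1,\ldots,R_5$ be the blocks through $p$. The other $20$ points are the intersections $(i,j):=R_i\cap R_j^*$ with $i\neq j$. If $(i,j)$ is paired, then $(i,j)'=(j,i)$. Each $R_i$ has two paired points besides $p$, so the other couples form a $2$-regular graph on five vertices. After renumbering, the other paired points are the \emph{forward} points $(i,i+1)$ and the \emph{backward} points $(i+1,i)$, with indices modulo $5$.

Call a block \emph{mixed} if it avoids $p,p'$ and contains both a forward and a backward point. It then contains exactly two forward--backward pairs. Each forward point is joined to four backward points: to one by a block through $p$, to one by a block through $p'$, and to two by mixed blocks. So there are exactly five mixed blocks. But $L\mapsto L^*$ is an involution without fixed points on the mixed blocks, a contradiction.
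\end{proof}

\section{The case $n=23$}\label{sec23}

In this section we prove Theorem~\ref{structure}. Let $C$ be a $(23,8,6)$-code with $|C|\geq77$. All degrees are at most $A(22,8,5)=21$. Since $6\cdot77>23\cdot20$, some point $y$ has degree $21$. By Proposition~\ref{plane}, $C_y$ is a modification of a plane $\Pi$, with an extra point $\infty$. Its marked lines form a pencil or a triangle, for which we use the notation of Lemma~\ref{compatible}. Let $k$ be their number.

In the pencil case we may assume, by interchanging $p$ and $\infty$ if necessary, that at most two lines are marked at $p$. So $k\leq3$ in both cases. For a pencil with $k=3$, two lines through $p$ are marked at $p$, one is marked elsewhere and two are intact. This pattern is preserved when $p$ and $\infty$ are interchanged.

\subsection{The blocks avoiding $y$}

Suppose that a block $B$ avoids $y$ and has at least three points on a line $\ell$ of $\Pi$. Comparing $B$ with the block through $y$ that comes from $\ell$, we find that $\ell$ is marked, that $\infty\notin B$, and that $B\cap\ell$ consists of exactly three points, one of which is the mark. We call such a line a \emph{trisecant} of $B$.

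So the blocks avoiding $y$ are of three kinds: sets $X+\infty$ with $X$ a $5$-arc, hyperovals, and $6$-sets of $\Pi$ having a trisecant. We call the last kind \emph{irregular}, and let $t$ be their number.

An irregular block $B$ has at least two trisecants. For if there were only one, deleting a point $v\in B$ on it would leave a $5$-arc with exactly one secant through $v$. Two trisecants meet in the mark of one of them, hence in a point of $B$. Three cannot be concurrent, as $|B|=6$. If there are exactly two, we call their intersection $v$ the \emph{apex} of $B$. In that case $B-v$ is a $5$-arc.

\begin{claim}\label{few}
In the triangle case, $t\leq4$. In the pencil case, all irregular blocks have apex $p$, and $t\leq0,0,2,5$ for $k=0,1,2,3$ respectively.
\end{claim}
\begin{proof}
In the triangle case, at most one block contains $u_1,u_2,u_3$. Any other irregular block has an apex $u_i$. It contains $u_{i-1}$, $u_i$ and two of the three points of $\ell_i$ that are not vertices. Two such blocks with the same apex would share three points. So $t\leq1+3$.

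In the pencil case all trisecants pass through $p$, so $p$ is the apex. A block with given trisecants $\ell,\ell'$ chooses a pair from each of the $4$-sets $\ell-p$ and $\ell'-p$. Two such blocks share at most one point besides $p$. So they never choose the same pair, and they choose complementary pairs on at least one line. Among three distinct pairs from a $4$-set, at most one of the three combinations is complementary. Hence there are at most two such blocks.

If $k=3$, one line has a mark $q\neq p$. A block with this trisecant contains $p$, $q$ and one of the three other points of the line, so there are at most three such blocks. This gives $t\leq 2+3$.
\end{proof}

At least $56$ blocks avoid $y$, and at most $21-k$ of them contain $\infty$. So $C$ contains at least $35+k-t\geq33$ hyperovals.

\begin{claim}\label{class}
Some class $\K$ contains all but at most one of the hyperovals in $C$.
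\end{claim}
\begin{proof}
Choose $\K$ with $s:=|\K\cap C|$ maximal, and let $r$ be the number of other hyperovals in $C$. Then $s\geq11$ and $s+r\geq33$. Suppose that $r\geq2$. For $K\in\K$, let $x_K$ count those of the $r$ hyperovals that meet $K$ in three points. Any two of the $r$ hyperovals share at most two points, so Lemma~\ref{two}(b) gives $\sum x_K=20r$ and $\sum x_K^2\leq20r+8r(r-1)$. Since $x_K=0$ for $K\in C$, the Cauchy--Schwarz inequality yields
\[
s\leq56-\frac{100r}{2r+3}.
\]
The right-hand side decreases with $r$. From $r\geq2$ we get $s\leq27$, so $r\geq6$. Then $s\leq16$, so $r\geq17$. Then $s\leq10$, a contradiction.
\end{proof}

\subsection{The upper bound $77$}

Let $\W$ be the $S(3,6,22)$ on $\Omega:=\Pi+y$ formed by $\K$ and the sets $\ell+y$. From now on, hexads are the blocks of $\W$. Let $r\leq1$ be the number of hyperovals in $C\setminus\K$. Let $c$ be the number of blocks $X+\infty$ avoiding $y$ for which the hyperoval containing $X$ is not in $\K$. All but $c+r+t$ blocks of $C$ come from intact or marked hexads. Since $|C|\geq77$,
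\begin{align}\label{lost}
\text{at most $c+r+t$ hexads are lost.}
\end{align}

\begin{claim}\label{czero}
We have $c=0$.
\end{claim}
\begin{proof}
Suppose that $c\geq1$. Each of the $c$ arcs $X$ meets every hexad in at most three points. So its ten triples lie in ten distinct hexads. These are lost, as $X+\infty\in C$.

Two of the arcs share at most one point. In a given hexad, each point therefore lies in at most two of the triples cut out by the arcs. So there are at most four such triples, and if there are four, then they meet pairwise. By~\eqref{lost}, $\max\{10,10c/4\}\leq c+6$. Hence $c=4$, exactly ten hexads are lost, and each of them contains a triple of all four arcs. Then every triple of the first arc meets the second arc. This is impossible, as the two arcs share at most one point.
\end{proof}

\begin{claim}\label{far}
Suppose that a block $B\subseteq\Omega$ meets every hexad in at most four points. Then at least five hexads are lost. If $B$ meets every hexad in at most three points, then at least eight are lost.
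\end{claim}
\begin{proof}
Let $j$ hexads meet $B$ in four points. The complements in $B$ of these $4$-sets are disjoint, so $j\leq3$. These $j$ hexads are lost. Another $20-4j$ hexads meet $B$ in three points, and each of them is lost or has its mark in $B$. Say that $\mu$ of them are marked. Then at least $20-3j-\mu$ hexads are lost.

For $z\in B$, let $\mu_z$ of these $\mu$ hexads belong to $\M_z$, so that $\sum_{z\in B}\mu_z=2\mu$. In $\Pi_z$ they are compatible lines, each containing exactly two points of $B-z$ and marked at one of the two. By Lemma~\ref{compatible}, $\mu_z\leq4$.

If $z$ lies in two of the $4$-sets, then $B-z$ is a union of two collinear triples. The remaining pairs of $B-z$ form a $4$-cycle. No three of the corresponding lines are concurrent or form a triangle with vertices in $B$, so $\mu_z\leq2$. There are two such points $z$ if $j=2$, and six if $j=3$. Hence
\[
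\mu\leq12,12,10,6\quad\text{and}\quad 20-3j-\mu\geq8,5,4,5\qquad\text{for } j=0,1,2,3.
\]

It remains to exclude $j=2$, $\mu=10$. Label $B$ so that the $4$-sets are $\{1,2,3,4\}$ and $\{1,2,5,6\}$. Then $\mu_z=4$ for $z=3,4,5,6$. For each such $z$ the four lines form a pencil. Its centre $g(z)$ is a point of $B-z$ on no collinear triple, so $g$ maps $\{3,4\}$ to $\{5,6\}$ and $\{5,6\}$ to $\{3,4\}$. The four hexads counted by $\mu_z$ are those on the four triples of $B$ through $z$ and $g(z)$. At least three of them are marked at $g(z)$, so $g(g(z))\neq z$. We may therefore assume that $g(3)=5$, $g(5)=4$, $g(4)=6$ and $g(6)=3$.

The hexad on $\{1,3,5\}$ is marked. It does not contain $g(5)$, so it is not in $\M_5$, and its mark is $5$. Likewise the hexad on $\{1,4,6\}$ is marked at $6$. These two hexads meet, and this contradicts~\eqref{rule}.
\end{proof}

By~\eqref{lost} and Claim~\ref{czero}, at most six hexads are lost. A hyperoval outside $\K$ meets every hexad in at most three points, so Claim~\ref{far} gives $r=0$.

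\begin{claim}\label{near}
Every irregular block meets some hexad in five points.
\end{claim}
\begin{proof}
If $t\leq4$, this follows from~\eqref{lost} and Claim~\ref{far}. Otherwise we are in the pencil case with $k=3$. Interchange $p$ and $\infty$ in $C$. The new code is again in the pencil case with $k=3$, so Claims~\ref{class} and~\ref{czero} apply to it. It contains the at least $33-16$ members of $\K\cap C$ that avoid $p$, so its class is again $\K$. An irregular block $X+p$ of $C$ has become $X+\infty$. By Claim~\ref{czero}, $X$ lies in a member of $\K$.
\end{proof}

Now every block $B\in C$ meets a hexad $h(B)$ in at least five points. The map $h$ is injective, since two blocks with the same image would share four points. Hence $|C|=77$, and we have proved that $A(23,8,6)=77$.

\subsection{Removing the irregular blocks}

As $h$ is a bijection, the lost hexads are exactly the $h(B)$ with $B$ irregular. For such $B$ we have $h(B)\in\K$, since $B$ has at most three points on a line. Write $B=h(B)-a+v$ with $v\notin h(B)$. All trisecants of $B$ pass through $v$, so $B$ has apex $v$.

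\begin{claim}\label{next}
Let $B$ be an irregular block with apex $v$, and suppose that some marked hexad avoids $v$. Then there is an irregular block whose apex is not in $B$.
\end{claim}
\begin{proof}
Let $H:=h(B)$ and $X:=B-v=H-a$. Let $H'$ be a hexad avoiding $v$ and marked at $b$, and put $X':=H'-b$. We work in $\Pi_v$, where $H$ and $H'$ are distinct hyperovals of the same class. Each secant of $X$, regarded as a hexad, meets $B$ in three points.

Suppose that one of these secants is lost. Then it equals $h(B')$ for an irregular block $B'$, and $B'\neq B$ because $v\notin H$. The block $B'$ contains at least two of the three points. So its apex, which lies outside $h(B')$, is not in $B$, and we are done.

Suppose therefore that no secant of $X$ is lost. Then every secant of $X$ is marked at a point of $B$. If it is also a secant of $X'$, its mark lies in $X'$ by~\eqref{rule}. So every common secant of $X$ and $X'$ is marked at a point of $X\cap X'$. We show that this is impossible, using Lemma~\ref{two}(a).

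If $H\cap H'=\emptyset$, then $H$ and $H'$ have nine common secants, three through $a$ and three through $b$. So $X$ and $X'$ have a common secant, although $X\cap X'=\emptyset$.

If $H\cap H'=\{z_1,z_2\}$, there are eleven common secants: the nine lines through $z_1$ or $z_2$, and two further lines. Each of these two misses $X\cap X'$, so it must contain $a$ or $b$. A point in just one of $H,H'$ lies on three common secants, hence on exactly one of the two further lines. It follows that $a,b\notin\{z_1,z_2\}$. For $i=1,2$, choose a line through $z_i$ that differs from $z_1z_2$ and avoids $a$ and $b$. It is a common secant of $X$ and $X'$, so it is marked at $z_i$. These two lines belong to $\M_v$ and are not compatible, a contradiction.
\end{proof}

\emph{The pencil case.} Suppose that there are irregular blocks. They all have apex $p$, so by Claim~\ref{next} every marked hexad contains $p$. Interchange $p$ and $\infty$. Each irregular block $H-a+p$ becomes $H-a+\infty$. The intact hexads through $p$ become marked at $p$ and conversely, and all other blocks are unchanged. The result is a modification of $\W$.

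\medskip
\emph{The triangle case.} We show that there are no irregular blocks. An irregular block $B$ with apex $u_i$ contains $u_{i-1}$ and $u_i$, and the marked hexad $\ell_{i+1}+y$ avoids $u_i$. By Claim~\ref{next}, $u_{i+1}\notin B$ and $u_{i+1}$ is an apex as well. So if irregular blocks exist, the proof of Claim~\ref{few} shows that there are exactly three, $B_1,B_2,B_3$, where $B_i$ has apex $u_i$. The hyperoval $h(B_i)$ meets $\ell_i$ in two points of $B_i-u_i$, so it avoids $u_i$ and $u_{i+1}$. Hence each $u_i$ lies in at most one lost hexad.

In $\Pi_{u_1}$, the $5$-arc $B_1-u_1$ has at least eight secants avoiding $u_2$. None of them is intact, at most one is lost, and by Lemma~\ref{compatible} at most four are in $\M_{u_1}$. So at least three hexads are marked at $u_1$ and avoid $u_2$.

In $\Pi_{u_2}$, the $4$-arc $B_2-u_2-u_1$ has six secants, all avoiding $u_1$. None is intact, at most one is lost, and at most three are in $\M_{u_2}$. So at least two hexads are marked at $u_2$ and avoid $u_1$.

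By~\eqref{rule}, each of the three hexads is disjoint from each of the two. So in $\Pi_{u_1}$ there are three lines missing two hyperovals of the same class. This contradicts Lemma~\ref{two}(a).

\subsection{The number of marked hexads}

We may now assume that $C$ is a modification of $\W$. Let $m$ hexads be marked, $f_p$ of them at the point $p$. Then $\sum_z|\M_z|=5m$. By Lemma~\ref{compatible}, $\M_z$ contains at least $3(|\M_z|-3)$ unordered pairs with equal marks. Two hexads with the same mark have exactly one further common point $z$. Therefore
\[
\sum_p\binom{f_p}2\geq3(5m-66).
\]
If all $f_p\leq7$, the left-hand side is at most $3m$, and we get $m\leq16$.

So let $f_p\geq8$ for some point $p$. If all marked hexads contain $p$, then interchanging $p$ and $\infty$ gives a modification with $21-f_p\leq13$ marked hexads.

Otherwise some hexad $H$ avoids $p$ and is marked, say at $a$. By~\eqref{rule}, none of the ten secants of $H-a$ in $\Pi_p$ is marked at $p$. Suppose that a second hexad $H'$ avoids $p$ and is marked, say at $b$. If $H\cap H'=\emptyset$, three of their nine common secants pass through $a$. If $H$ and $H'$ meet, then by~\eqref{rule} one of $a,b$ lies in $H\cap H'$, and so on five of their eleven common secants. In both cases $H-a$ and $H'-b$ have at most six common secants. Then $f_p\leq21-14=7$, a contradiction.

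Thus $H$ is the only marked hexad avoiding $p$. The marked secants of $H-a$ belong to $\M_p$, so there are at most four of them. There are eleven other hexads through $p$. Hence $m\leq1+4+11=16$. This completes the proof of Theorem~\ref{structure}.\qed

\section{The cases $n=24$ and $n=25$}\label{sec25}

The next proposition makes no assumption on the blocks that avoid the point $x$.

\begin{proposition}\label{packing}
Let $C$ be a $(25,8,8)$-code, let $x$ be a point, and let $\G$ be any Golay code on the other $24$ points. Let $\tau$ be the number of blocks of $C_x$ that are not contained in an octad of $\G$. Then
\[
|C|\leq759+\tfrac34\tau .
\]
\end{proposition}
\begin{proof}
For a block $B\in C$ and an octad $O$, put
\[
\phi(B,O):=\begin{cases}1&\text{if }|B\cap O|\geq7,\\ 1/4&\text{if }|B\cap O|=6,\\0&\text{otherwise.}\end{cases}
\]
Two blocks $B,B'$ share at most four points. So if both meet $O$ in at least six points, then $O\setminus B$ and $O\setminus B'$ are disjoint pairs. Hence $\sum_B\phi(B,O)\leq1$ for each $O$.

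Suppose that $x\notin B$. Then $B$ has distance $0$, $2$ or $4$ to $\G$. In the first two cases it meets an octad in at least seven points. In the last case, let $T_1,\ldots,T_6$ be the words of weight $4$ in its coset. The symmetric difference of $B$ and $T_i$ is a code word of weight $12-2|B\cap T_i|$, so $|B\cap T_i|\in\{0,2\}$. The $T_i$ partition the points, so the value $2$ occurs four times. This gives four octads meeting $B$ in six points. In all cases $\sum_O\phi(B,O)\geq1$.

Suppose that $x\in B$. Then $B-x$ has distance $1$ or $3$ to $\G$. So it is contained in an octad or meets an octad in six points. Accordingly $\sum_O\phi(B,O)$ is at least $1$ or at least $1/4$.

Summing over all blocks gives $|C|-\tau+\tau/4\leq759$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have shown that $A(23,8,6)=77$. Then~\eqref{johnson} gives $A(24,8,7)\leq264$.

Suppose that $C$ is a $(25,8,8)$-code with $|C|\geq813$. As $8\cdot813>25\cdot260$, some derived code $D:=C_x$ has size at least $261$. As $7\cdot261>24\cdot76$, some derived code $D_y$ has size at least $77$. By Theorem~\ref{structure}, $D_y$ is a modification of an $S(3,6,22)$ on a set $\Omega$, with extra point $\infty$ and with $m\leq16$ marked hexads.

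Let $\G$ be a Golay code on $\Omega+y+\infty$ in which all sets $H+y+\infty$, with $H$ a hexad, are octads. Let $\G'$ be its image under the transposition of $y$ and $\infty$. Let $\tau$ and $\tau'$ be the numbers in Proposition~\ref{packing} for $\G$ and $\G'$. Two blocks of $D$ share at most three points, and $D$ has three kinds of blocks.
\begin{enumerate}[(i)]
\item A block through $y$ is contained in some $H+y+\infty$, which is an octad of both codes.

\item Consider a block $X+\infty$ with $X\subseteq\Omega$. If $X$ had four points in a hexad $H$, this block would share at least four points with $H+y$ and with each $H-a+\infty+y$, and one of these sets is in $D$. So Lemma~\ref{parity}(a) applies, and $X+\infty$ lies in an octad of $\G$ or of $\G'$. Since $\infty$ has degree at most $77$ in $D$, there are at most $77-m$ blocks of this kind.

\item A block $X\subseteq\Omega$ meets each hexad $H$ in at most four points. If $|X\cap H|=4$, then $H$ is marked and $X\cap H$ contains the mark. There are $10m$ such $4$-sets, and each lies in at most one block of $D$. By Lemma~\ref{parity}(b), all but at most $10m/4$ blocks of this kind lie both in an octad of $\G$ and in an octad of $\G'$.
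\end{enumerate}
It follows that
\[
\tau+\tau'\leq(77-m)+2\cdot\frac{10m}4=77+4m\leq141 .
\]
So $\min\{\tau,\tau'\}\leq70$, and Proposition~\ref{packing} gives $|C|\leq759+\frac34\cdot70<813$, a contradiction.
\end{proof}

\section{Concluding remarks}

We have not determined $A(24,8,7)$ or $A(25,8,8)$. The number $812$ is what two steps of Johnson's averaging give when every twice derived code has size at most $76$. Further progress along the present lines would therefore require a description of $(23,8,6)$-codes of size $76$ or less.

Theorem~\ref{main} shows that $S(3,6,22)$ stays optimal when one point is added. With two additional points, none of the three Witt designs is optimal, since $A(24,8,6)\geq78$, $A(25,8,7)\geq255$ and $A(26,8,8)\geq763$ (see~\cite{table,rosin}).

\begin{thebibliography}{99}\small
\bibitem{avz} E. Agrell, A. Vardy and K. Zeger, Upper bounds for constant-weight codes, \emph{IEEE Trans. Inform. Theory} 46 (2000), 2373--2395.
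\bibitem{table} A. E. Brouwer, Bounds for binary constant weight codes, \url{https://aeb.win.tue.nl/codes/Andw.html}.
\bibitem{bp} A. E. Brouwer and S. C. Polak, Uniqueness of codes using semidefinite programming, \emph{Des. Codes Cryptogr.} 87 (2019); arXiv:1709.02195.
\bibitem{bsss} A. E. Brouwer, J. B. Shearer, N. J. A. Sloane and W. D. Smith, A new table of constant weight codes, \emph{IEEE Trans. Inform. Theory} 36 (1990), 1334--1380.
\bibitem{cvl} P. J. Cameron and J. H. van Lint, \emph{Designs, Graphs, Codes and their Links}, Cambridge University Press, 1991.
\bibitem{chang} J. Chang, A new upper bound for $A(19,6,8)$, arXiv:2611.00173 (2026).
\bibitem{splag} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, third edition, Springer, 1999.
\bibitem{gs} J.-M. Goethals and S. L. Snover, Nearly perfect binary codes, \emph{Discrete Math.} 3 (1972), 65--88.
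\bibitem{johnson} S. M. Johnson, A new upper bound for error-correcting codes, \emph{IRE Trans. Inform. Theory} 8 (1962), 203--207.
\bibitem{luneburg} H. L\"uneburg, \emph{Transitive Erweiterungen endlicher Permutationsgruppen}, Lecture Notes in Mathematics 84, Springer, 1969.
\bibitem{ostergard} P. R. J. \"Osterg{\aa}rd, Classification of binary constant weight codes, \emph{IEEE Trans. Inform. Theory} 56 (2010), 3779--3785.
\bibitem{polak} S. C. Polak, Semidefinite programming bounds for constant-weight codes, \emph{IEEE Trans. Inform. Theory} 65 (2019), 28--38; arXiv:1703.05171.
\bibitem{rosin} C. D. Rosin, Automated discovery of improved constant weight binary codes, arXiv:2603.00174 (2026).
\bibitem{schrijver} A. Schrijver, New code upper bounds from the Terwilliger algebra and semidefinite programming, \emph{IEEE Trans. Inform. Theory} 51 (2005), 2859--2866.
\end{thebibliography}

\end{document}
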